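\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}_{\mathcal{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\bm{A}}
\newcommand{\Abar}{\overline{\bm{A}}}
\newcommand{\Ct}{\tilde{\bm{C}}}
\newcommand{\I}{\bm{I}}
\newcommand{\K}{\bm{K}}
\newcommand{\N}{\bm{N}}
\newcommand{\T}{\bm{T}}
\newcommand{\U}{\bm{U}}
\newcommand{\W}{\bm{W}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mS}{\bm{S}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A second-moment proof of the noisyCUR guarantee for two-cost matrix completion}
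\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A second-moment proof of the noisyCUR guarantee}
\institute{}
\maketitle

\begin{abstract}
The noisyCUR algorithm of Hu, Gittens, and Magdon-Ismail completes a low-rank matrix from cheap, noisy columns and expensive, accurate entries. We give a short proof of its recovery guarantee. The error is written exactly as a deterministic bias plus three random terms. We bound the second moments of these terms directly and apply Markov's inequality once. The only other probabilistic tool is one use of the lower-tail matrix Chernoff bound. The proof covers all parameter values allowed by the original theorem, gives a slightly smaller error with a higher success probability, and avoids an incorrect lemma in the original argument.
\end{abstract}

\section{Introduction}

Matrix completion (MC) asks for an approximation to a low-rank matrix $\A\in\R^{m\times n}$ given a small number of noisy observations. When observations must be paid for, there is often a choice between many poor measurements and a few good ones. Hu, Gittens, and Magdon-Ismail~\cite{HGM} modeled this choice with two observation modes and proposed the noisyCUR algorithm, which buys $d$ noisy columns and $s$ accurate rows and fits the rows to the columns by ridge regression. Their main theorem bounds the reconstruction error when $\A$ is dense and column-incoherent.

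The original proof studies the geometry of the sampled columns. It shows that the clean columns are well conditioned, that their span survives the addition of noise, and that the noisy columns have a large smallest singular value. These facts are then passed to a general theorem on sketched proximal regression.

This paper shows that none of these facts is needed. Ridge regression sees the noisy columns $\Ct$ only through $\K=\Ct\Ct^T$, a sum of i.i.d.\ matrices whose mean is explicit. Replacing $\K$ by its mean gives the bias of the algorithm, and the effect of the replacement is controlled by a variance calculation. The effect of sampling rows is controlled by a second variance calculation.

Section~\ref{sec:problem} fixes the model and reviews earlier work. Section~\ref{sec:algorithm} states the algorithm and its guarantee and derives the guarantee from two lemmas. Section~\ref{sec:conclusion} concludes, and the supplement that follows it proves both lemmas in full.

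\section{Problem Statement}
\label{sec:problem}

\subsection{Notation}
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $\e_i$ for the standard basis vectors. The nonzero singular values of the rank-$r$ matrix $\A$ are $\sigma_1\geq\cdots\geq\sigma_r$, and $\kappa_2(\A)=\sigma_1/\sigma_r$. The indicator of an event $\cE$ is $\ind$. Logarithms are natural.

\subsection{Problem formulation}
The two-cost model of~\cite{HGM} offers two ways to observe $\A$:
\begin{itemize}
\item a whole column, at a low price per entry, with independent $\mathcal{N}(0,\sigma_c^2)$ noise in each entry;
\item a single entry, at a higher price, with $\mathcal{N}(0,\sigma_e^2)$ noise, where $\sigma_e^2<\sigma_c^2$.
\end{itemize}
The task is to produce $\Abar$ with $\|\A-\Abar\|_F$ small. The prices determine which sample sizes are affordable and play no further part in the analysis.

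\subsection{Related Work}
Regression-based completion from sampled rows and columns appears in the CUR+ algorithm of~\cite{XJZ}. For noisyCUR, we know of no proof other than the one in~\cite{HGM}.

The techniques used here come from two older lines of work. Comparing a regularized solution with its population counterpart through a resolvent identity is standard in learning theory~\cite{SZ,HKZ}. The closest antecedent is the analysis of random features in~\cite{RR}, which separates regularization bias, feature sampling error, and data sampling error; here the noisy columns act as the features. An elementary treatment of random-design ridge regression by other means is given in~\cite{MR}. Analyzing sketched regression by an embedding together with the variance of a sampled matrix product~\cite{DKM} goes back to~\cite{Sarlos}, and was carried over to ridge regression in~\cite{ACW,WGM}; see also~\cite{MLD} for a recent use of an exact error identity with this variance bound. Lemma~\ref{lem:rows} follows that pattern. Our contribution is the observation that these ideas, with the calculation in Lemma~\ref{lem:columns}, give the whole noisyCUR theorem with its constants.

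\section{The noisyCUR algorithm}
\label{sec:algorithm}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require sample sizes $d$ and $s$; regularization parameter $\lambda\geq0$
\State Draw $d$ columns of $\A$ independently and uniformly, and add i.i.d.\ $\mathcal{N}(0,\sigma_c^2)$ noise to their entries to get $\Ct\in\R^{m\times d}$.
\State Let $\U$, with rows $\vu_1^T,\dots,\vu_m^T$, be an orthonormal basis of the range of $\Ct$.
\State Set $p_i=\frac12\|\vu_i\|_2^2/\|\U\|_F^2+\frac1{2m}$ for $i=1,\dots,m$.
\State Draw $i_1,\dots,i_s$ i.i.d.\ from $p$, and let $\mS\in\R^{m\times s}$ have columns $\e_{i_j}/\sqrt{sp_{i_j}}$.
\State Observe $\bm{Y}=\mS^T\A+\N$, where $\N$ is the entry noise.
\State \Return $\Abar=\Ct\bm{X}$, where $\bm{X}=\argmin_{\bm{Z}}\|\bm{Y}-\mS^T\Ct\bm{Z}\|_F^2+\lambda\|\bm{Z}\|_F^2$.
\end{algorithmic}
\caption{noisyCUR~\cite{HGM}}
\label{alg:ncur}
\end{algorithm}

Algorithm~\ref{alg:ncur} restates noisyCUR. Its rows are drawn from the shrinked leverage score distribution of $\Ct$.\footnote{The supplement of~\cite{HGM} displays the shrinking formula again when it describes the sampling routine. We apply it once, as in~\cite{WGM}, whose embedding bound is the one invoked in~\cite{HGM}.} The entry noise appears in two forms in~\cite{HGM}. In the pseudocode $\N=\bm{E}\in\R^{s\times n}$, and in the proof $\N=\mS^T\bm{E}$ with $\bm{E}\in\R^{m\times n}$. In both, $\bm{E}$ has i.i.d.\ $\mathcal{N}(0,\sigma_e^2)$ entries and is independent of $(\Ct,\mS)$. Our proof covers both forms.

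\begin{definition}
Let $\bm{V}\in\R^{n\times r}$ hold the right singular vectors of $\A$. The column leverage scores of $\A$ are $\ell_i=\|\bm{V}^T\e_i\|_2^2$. We call $\A$ $\beta$-incoherent if $\ell_i\leq\beta r/n$ for all $i$.
\end{definition}
The scores sum to $r$, so $\beta\geq1$.

\begin{theorem}[{\cite[Theorem 1]{HGM}}]
\label{thm:main}
Suppose that $\A\in\R^{m\times n}$ has rank $r$, is $\beta$-incoherent, and has at least half of its entries of magnitude at least $c>0$. Let $\eps\in(0,1)$ and $\delta>0$, and run Algorithm~\ref{alg:ncur} with
\begin{gather*}
d\geq\max\left\{\frac{6+2\eps}{3\eps^2}\,\beta r\log\frac r\delta,\ \frac{8(1+\delta)^2}{c^2(1-\eps)\eps}\,r\kappa_2(\A)^2\sigma_c^2\right\},\\
s\geq\frac{6+2\eps}{3\eps^2}\,2d\log\frac d\delta.
\end{gather*}
Then, with probability at least $0.9-2\delta-2e^{-(m-r)\delta^2/2}-e^{-sn/32}$,
\[
\|\A-\Abar\|_F^2\leq\left(\gamma+\eps+\frac{40\eps}{1-\eps}\right)\|\A\|_F^2+12\eps\,\frac{\sigma_e^2}{\sigma_c^2}\,d\sigma_r^2,
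\]
where
\[
\gamma=2\,\frac{1+\eps}{1-\eps}\left[\frac{\lambda}{(1+\eps)\mu+\lambda}\right]^2,
\qquad
\mu=\left(\tfrac12\sqrt{m-r}-\sqrt d\right)^2\sigma_c^2,
\]
and $\gamma=0$ if $\lambda=0$.
\end{theorem}

\paragraph{\bfseries Comparison of the guarantees.}
The probability in Theorem~\ref{thm:main} is negative unless $\delta\leq1/2$ and $m\geq2$. In that range we prove more: with probability at least $0.9-\delta$,
\begin{equation}
\label{eqn:stronger}
\|\A-\Abar\|_F^2\leq\left(2\rho^2+\frac{40\eps}{1-\eps}\right)\|\A\|_F^2+\frac{20\,mn\sigma_e^2}{1-\eps},
\end{equation}
where
\[
\rho=\frac{\lambda}{\lambda+d\sigma_c^2+d\sigma_r^2/n}
\]
is the largest relative shrinkage of $\A$ under ridge regression with $\Ct\Ct^T$ replaced by its mean.

\paragraph{\bfseries Comparison of the proofs.}
The proof in~\cite{HGM} uses two subspace embeddings, tail bounds for the largest and smallest singular values of Gaussian matrices, a $\chi^2$ tail bound, Markov's inequality, and a sketching theorem based on operator monotonicity. We keep one side of one embedding, and Markov's inequality.

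Two of the discarded steps are also in need of repair. The sketching theorem rests on the claim that, for a $(1\pm\eps)$-subspace embedding $\mS$ of a matrix $\bm{M}$ with $d$ columns,
\[
\|\bm{M}(\bm{M}^T\mS\mS^T\bm{M}+\lambda\I)^{-1}\mathbf{v}\|_2^2\leq\frac{1+\eps}{1-\eps}\cdot\frac{\|\bm{M}\mathbf{v}\|_2^2}{((1+\eps)\sigma_d(\bm{M})^2+\lambda)^2}.
\]
This fails for the scalars $\bm{M}=\mathbf{v}=1$ and $\mS=\sqrt{1-\eps}$: as $\lambda\to0$, the two sides tend to $(1-\eps)^{-2}$ and $(1-\eps^2)^{-1}$. Also, the proof of the bound $\sigma_d(\Ct)^2\geq\mu$ needs $\sqrt d\leq\frac12\sqrt{m-r}$, which the theorem does not assume. The argument below requires no relation between $d$ and $m$.

\subsection{Proof of Theorem~\ref{thm:main}}

For $\lambda>0$, define
\[
\K=\Ct\Ct^T,\qquad \mR=\lambda(\K+\lambda\I)^{-1}\A.
\]
Thus $\mR$ is the residual that ridge regression would leave if it could see all of $\A$ without noise. We use two structural results, one for each stage of sampling. The first says that $\mR$ is close to a deterministic matrix.

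\begin{lemma}
\label{lem:columns}
If $\A$ has rank $r$ and is $\beta$-incoherent, then $\mR=\T_1+\T_2$, where $\T_1$ is deterministic,
\[
\|\T_1\|_F\leq\rho\|\A\|_F,\qquad
\E\|\T_2\|_F^2\leq\frac{5r}{4d}\left(\beta\|\A\|_F^2+(m+4)n\sigma_c^2\right).
\]
\end{lemma}

The second says that the error of the algorithm is close to $\mR$.

\begin{lemma}
\label{lem:rows}
For $\eta\in(0,1)$, the event $\cE=\{\U^T\mS\mS^T\U\succeq(1-\eta)\I\}$ fails with probability at most $d\,e^{-s\eta^2/(4d)}$. Moreover, $\A-\Abar=\mR+\T_3+\T_4$, where $\T_3$ is a function of $(\Ct,\mS)$, $\T_4$ has mean zero given $(\Ct,\mS)$, and
\[
\E\,\ind\|\T_3\|_F^2\leq\frac{2d}{s(1-\eta)^2}\|\A\|_F^2,\qquad
\E\,\ind\|\T_4\|_F^2\leq\frac{mn\sigma_e^2}{1-\eta}.
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
As noted above, we may assume $\delta\leq1/2$ and $m\geq2$. Take $\lambda>0$ for now, and put $\eta=\eps/\sqrt{1+\eps/3}\leq\eps$, so that $(6+2\eps)/(3\eps^2)=2/\eta^2$. The first condition on $d$ gives $d\geq2\log2$, hence $d\geq2$. That condition and the condition on $s$ then give
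\begin{equation}
\label{eqn:sizes}
\frac{\beta r}{d}\leq\frac{\eta^2}{2\log2}\leq\frac34\eps^2,\qquad
\frac{2d}{s}\leq\frac{\eta^2}{2\log4}\leq\frac49\eta^2,\qquad
\Prob(\cE)\geq1-\delta.
\end{equation}
Since $r\sigma_1^2\geq\|\A\|_F^2\geq c^2mn/2$, the second condition on $d$ gives
\begin{equation}
\label{eqn:snr}
4mn\sigma_c^2\leq\eps(1-\eps)\,d\sigma_r^2.
\end{equation}

By the lemmas, $\A-\Abar=\T_1+\T_2+\T_3+\T_4$. For $\T_2$, use \eqref{eqn:sizes} and \eqref{eqn:snr} with $m+4\leq3m$ and $r\sigma_r^2\leq\|\A\|_F^2$:
\[
\E\|\T_2\|_F^2\leq\frac54\left(\frac34\eps^2+\frac34\eps(1-\eps)\right)\|\A\|_F^2\leq\eps\|\A\|_F^2.
\]
For $\T_3$, the bound $\sqrt{1+\eps/3}\geq1+\eps/7$ and the AM--GM inequality give
\[
\frac{\eps(1-\eta)}{\eta}=\sqrt{1+\eps/3}-\eps\geq\frac17+\frac67(1-\eps)\geq\frac23\sqrt{1-\eps}.
\]
With \eqref{eqn:sizes}, this yields $\E\,\ind\|\T_3\|_F^2\leq\frac{\eps^2}{1-\eps}\|\A\|_F^2$.

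The pair $(\Ct,\mS)$ determines $\cE$, $\T_2$, and $\T_3$, so $\T_4$ contributes no cross term to the second moment. Since $\eps+\frac{\eps^2}{1-\eps}=\frac{\eps}{1-\eps}$,
\begin{align}
\E\,\ind\|\A-\Abar-\T_1\|_F^2
&\leq2\,\E\|\T_2\|_F^2+2\,\E\,\ind\|\T_3\|_F^2+\E\,\ind\|\T_4\|_F^2\notag\\
&\leq\frac{2\eps\|\A\|_F^2+mn\sigma_e^2}{1-\eps}.
\label{eqn:moment}
\end{align}
By Markov's inequality, with probability at least $0.9-\delta$ the event $\cE$ holds and $\|\A-\Abar-\T_1\|_F^2$ is at most ten times the right side. The inequality $\|\A-\Abar\|_F^2\leq2\|\T_1\|_F^2+2\|\A-\Abar-\T_1\|_F^2$ now gives \eqref{eqn:stronger}.

It remains to compare \eqref{eqn:stronger} with the stated bound. By \eqref{eqn:snr}, its last term is at most $5\eps(\sigma_e^2/\sigma_c^2)d\sigma_r^2$. Also by \eqref{eqn:snr}, $\mu\leq(m+d)\sigma_c^2\leq d\sigma_r^2/n+d\sigma_c^2$. Hence
\[
2\rho^2\leq2\left[\frac{\lambda}{\mu+\lambda}\right]^2\leq2(1+\eps)^2\left[\frac{\lambda}{(1+\eps)\mu+\lambda}\right]^2\leq\gamma.
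\]

Finally, let $\lambda=0$. On $\cE$, the matrices $\mS^T\Ct$ and $\Ct$ have the same kernel, so $\Abar$ is unique and is the limit of the outputs as $\lambda\downarrow0$. In this limit $\T_1\to\bm{0}$, so Fatou's lemma gives \eqref{eqn:moment} with $\T_1=\bm{0}$, and the rest is unchanged. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The noisyCUR guarantee follows from an exact expression for the error, second-moment bounds on its random terms, and a lower bound on the row sketch. The columns need no concentration inequality, and the denseness and conditioning hypotheses enter only through the signal-to-noise inequality \eqref{eqn:snr}. Lemmas~\ref{lem:columns} and~\ref{lem:rows} hold for all $d$ and $s$, so they may be useful for the question, raised in~\cite{HGM} and not settled here, of how best to divide a budget between columns and rows.

\section*{Supplement: Proofs of the structural results}

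Both proofs use the fact that variances add. If $\bm{Z}_1,\dots,\bm{Z}_k$ are i.i.d.\ random matrices, then
\begin{equation}
\label{eqn:variance}
\E\Big\|\sum_{j=1}^k(\bm{Z}_j-\E\bm{Z}_j)\Big\|_F^2\leq k\,\E\|\bm{Z}_1\|_F^2.
\end{equation}

\begin{proof}[of Lemma~\ref{lem:columns}]
Let $\Sig=\E\K=\frac dn\A\A^T+d\sigma_c^2\I$ and $\W=(\Sig+\lambda\I)^{-1}\A$. Then $\A=(\K+\lambda\I)\W+(\Sig-\K)\W$, so
\[
\mR=\underbrace{\lambda\W}_{\T_1}+\underbrace{\lambda(\K+\lambda\I)^{-1}(\Sig-\K)\W}_{\T_2}.
\]
The matrix $\W$ has the same singular vectors as $\A$, with $\sigma_j$ replaced by $w_j=\sigma_j/(\lambda+d\sigma_c^2+d\sigma_j^2/n)$. These numbers satisfy
\begin{equation}
\label{eqn:scalars}
\lambda w_j\leq\rho\sigma_j,\qquad \sigma_jw_j\leq\frac nd,\qquad \sigma_cw_j\leq\frac{\sqrt n}{2d},
\end{equation}
the last by the AM--GM inequality. The first of these bounds $\T_1$.

Let $\x$ be a column of $\Ct$. Since $\|\lambda(\K+\lambda\I)^{-1}\|_2\leq1$ and $\K\W$ is a sum of $d$ independent copies of $\x\x^T\W$, inequality \eqref{eqn:variance} gives
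\[
\E\|\T_2\|_F^2\leq d\,\E\big[\|\x\|_2^2\,\|\W^T\x\|_2^2\big].
\]
Write $\E_i$ for expectation given that column $i$ was drawn, so that $\x\sim\mathcal{N}(\A\e_i,\sigma_c^2\I)$. For a unit vector $\z$, the Gaussian variable $\xi=\z^T\x$ is independent of $\x-\xi\z$, and $\operatorname{Var}_i(\xi^2)=4\sigma_c^2(\E_i\xi)^2+2\sigma_c^4\leq4\sigma_c^2\,\E_i\xi^2$. Therefore
\[
\E_i\big[\|\x\|_2^2\,\xi^2\big]=\E_i\|\x\|_2^2\;\E_i\xi^2+\operatorname{Var}_i(\xi^2)\leq\big(\|\A\e_i\|_2^2+(m+4)\sigma_c^2\big)\,\E_i\xi^2.
\]
Apply this in the direction of each column of $\W$, sum, and average over $i$:
\[
\E\|\T_2\|_F^2\leq\frac dn\sum_{i=1}^n\big(\|\A\e_i\|_2^2+(m+4)\sigma_c^2\big)h_i,\qquad h_i=\E_i\|\W^T\x\|_2^2.
\]
By the last two bounds in \eqref{eqn:scalars},
\[
h_i=\|\W^T\A\e_i\|_2^2+\sigma_c^2\|\W\|_F^2\leq\frac{n^2}{d^2}\left(\ell_i+\frac r{4n}\right).
\]
Thus $\max_ih_i\leq5\beta nr/(4d^2)$ and $\sum_ih_i\leq5n^2r/(4d^2)$. Using the former for the terms $\|\A\e_i\|_2^2h_i$ and the latter for the others proves the lemma. \qed
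\end{proof}

For the second lemma we need the matrix Chernoff bound~\cite[Theorem 1.1]{Tropp}. If independent positive semidefinite $k\times k$ matrices $\bm{Z}_j$ satisfy $\|\bm{Z}_j\|_2\leq L$ and $\sum_j\E\bm{Z}_j=\I$, then for $\eta\in(0,1)$,
\begin{equation}
\label{eqn:chernoff}
\Prob\Big(\lambda_{\min}\Big(\sum_j\bm{Z}_j\Big)\leq1-\eta\Big)\leq k\left[\frac{e^{-\eta}}{(1-\eta)^{1-\eta}}\right]^{1/L}\leq k\,e^{-\eta^2/(2L)}.
\end{equation}

\begin{proof}[of Lemma~\ref{lem:rows}]
Condition on $\Ct$ throughout. The sampling distribution satisfies $\E\,\mS\mS^T=\I$ and $\|\vu_i\|_2^2/p_i\leq2d$. Hence $\U^T\mS\mS^T\U=\sum_j\vu_{i_j}\vu_{i_j}^T/(sp_{i_j})$ meets the conditions of \eqref{eqn:chernoff} with $k\leq d$ and $L=2d/s$, which bounds the probability that $\cE$ fails.

Let $\mH=\Ct(\Ct^T\mS\mS^T\Ct+\lambda\I)^{-1}\Ct^T$. The normal equations give $\Abar=\mH\mS\bm{Y}$, and the definition of $\mH$ gives $\mH(\mS\mS^T\K+\lambda\I)=\K$. Multiplying the latter on the right by $(\K+\lambda\I)^{-1}\A$ yields $\mH\mS\mS^T(\A-\mR)+\mH\mR=\A-\mR$. Therefore
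\[
\A-\Abar=\mR+\underbrace{\mH(\I-\mS\mS^T)\mR}_{\T_3}+\underbrace{(-\mH\mS\N)}_{\T_4},
\]
and $\T_4$ has mean zero given $\mS$.

The columns of $\mH$ lie in the range of $\U$, so on $\cE$ we have
\[
(1-\eta)\mH^2\preceq\mH\mS\mS^T\mH\preceq\mH.
\]
The second inequality holds because $\Ct^T\mS\mS^T\Ct\preceq\Ct^T\mS\mS^T\Ct+\lambda\I$. Consequently, on $\cE$,
\[
\|\mH\mS\|_2^2\leq\|\mH\|_2\leq\frac1{1-\eta}.
\]

To bound $\T_3$, use $\mH=\mH\U\U^T$ and apply \eqref{eqn:variance} to the $s$ sampled rows:
\begin{align*}
(1-\eta)^2\,\E\,\ind\|\T_3\|_F^2
&\leq\E\|\U^T(\I-\mS\mS^T)\mR\|_F^2\\
&\leq\frac1s\sum_{i=1}^m\frac{\|\vu_i\|_2^2\,\|\mR^T\e_i\|_2^2}{p_i}
\leq\frac{2d}s\|\mR\|_F^2\leq\frac{2d}s\|\A\|_F^2.
\end{align*}

To bound $\T_4$, consider the two forms of the noise. If $\N=\mS^T\bm{E}$, then $\E\|\N\|_F^2=mn\sigma_e^2$, and $\|\T_4\|_F^2\leq\|\N\|_F^2/(1-\eta)$ on $\cE$. If $\N=\bm{E}$, then given $\mS$ the mean of $\|\T_4\|_F^2$ is $n\sigma_e^2\|\mH\mS\|_F^2\leq mn\sigma_e^2\|\mH\mS\|_2^2$. In either case $\E\,\ind\|\T_4\|_F^2\leq mn\sigma_e^2/(1-\eta)$. None of the bounds depends on $\Ct$, so they also hold unconditionally. \qed
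\end{proof}

\begin{thebibliography}{12}
\bibitem{ACW} Avron, H., Clarkson, K.L., Woodruff, D.P.: Sharper bounds for regularized data fitting. In: APPROX/RANDOM (2017)

\bibitem{DKM} Drineas, P., Kannan, R., Mahoney, M.W.: Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. SIAM J. Comput. \textbf{36}(1), 132--157 (2006)

\bibitem{HKZ} Hsu, D., Kakade, S.M., Zhang, T.: Random design analysis of ridge regression. Found. Comput. Math. \textbf{14}(3), 569--600 (2014)

\bibitem{HGM} Hu, D., Gittens, A., Magdon-Ismail, M.: NoisyCUR: An algorithm for two-cost budgeted matrix completion. In: ECML PKDD (2020). arXiv:2104.08026

\bibitem{MLD} Ma, L., Li, Q., Drineas, P.: The advantages of fresh sketching for ridge regression. arXiv:2609.38565 (2026)

\bibitem{MR} Mourtada, J., Rosasco, L.: An elementary analysis of ridge regression with random design. arXiv:2203.08564 (2022)

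\bibitem{RR} Rudi, A., Rosasco, L.: Generalization properties of learning with random features. In: NIPS (2017). arXiv:1602.04474

\bibitem{Sarlos} Sarl\'os, T.: Improved approximation algorithms for large matrices via random projections. In: FOCS (2006)

\bibitem{SZ} Smale, S., Zhou, D.X.: Learning theory estimates via integral operators and their approximations. Constr. Approx. \textbf{26}(2), 153--172 (2007)

\bibitem{Tropp} Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. \textbf{12}(4), 389--434 (2012)

\bibitem{WGM} Wang, S., Gittens, A., Mahoney, M.W.: Sketched ridge regression: Optimization perspective, statistical perspective, and model averaging. J. Mach. Learn. Res. (2018). arXiv:1702.04837

\bibitem{XJZ} Xu, M., Jin, R., Zhou, Z.H.: CUR algorithm for partially observed matrices. In: ICML (2015). arXiv:1411.0860
\end{thebibliography}
\end{document}
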